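# Inverse Reinforcement Learning for Bayesian Search: The Mean Search Time in One Environment Identifies Every Search Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how little an inverse learner needs to observe in order to recover the costs of an optimal Bayesian search agent. The existing method uses a matrix of search counts from several environments and returns a set of costs. We show that one environment determines the cost vector up to scale, unless the logarithms of the overlook probabilities are all rational multiples of each other. Our main result is that, for known overlook probabilities, a *single number* then suffices: the mean duration of the search determines the costs of all locations. This holds for almost every prior. Under a checkable arithmetic condition it holds for every rational prior, even one unknown to the learner. Finally, we characterize the sample complexity. Accuracy $\varepsilon$ requires $e^{\Omega(1/\varepsilon)}$ trials even when every action is recorded. For almost every prior, keeping only the average duration squares the required number of trials, up to logarithmic factors.

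## 1. Introduction

In Bayesian search, a stationary target is hidden in one of $X$ locations. An agent inspects one location at a time and pays a cost that depends on the location. An inspection of the correct location can overlook the target, so locations are revisited. An *optimal* agent minimizes the expected cost paid until the target is found.

Inverse reinforcement learning (IRL) for this problem was formulated by Pattanayak and Krishnamurthy (2023, Sec. 4), hereafter PK. Their inverse learner does not see the order of inspections. It sees $g(a,x)$, the expected number of inspections of location $a$ when the target is at $x$, in at least two environments. From these it constructs a polyhedron of candidate costs. We ask two questions:

1. Averaging discards the order of the search. How much further can the data be averaged before information about the costs is lost?
2. How many additional trials does averaging require?

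### 1.1 Main results and context

**1. IRL in one environment.** Theorem 1 gives one convex inequality that is necessary and sufficient for optimality against all search strategies. It also characterizes when the cost vector is always unique.

**2. IRL from the mean search time.** Theorem 2 is the main result. The scalar $\mathbb E\{\tau\}$, where $\tau$ is the number of inspections, determines all $X-1$ cost ratios. The theorem covers the numerical example of PK.

**3. Sample complexity.** Theorem 3 determines the number of trials needed with full records, up to constant factors. For almost every prior, it determines the number needed with the average duration alone, up to logarithmic factors.

Proofs are in Appendices B–E.

### 1.2 Identifiability. How can one number determine many costs?

A continuous real function of two or more variables cannot be injective. The mean search time, however, is discontinuous in the costs, because two inspections exchange places whenever their indices cross.

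Over all cost vectors, there are only polynomially many possibilities for the first $t$ inspections. Later inspections have an exponentially small effect on any expected search time. The attainable vectors of conditional search times therefore form a set of dimension zero. Such a set can be projected onto a line without overlap, and the prior supplies the projection.

### 1.3 Context. Set-valued and point-valued IRL

PK compare each observed strategy with the finitely many other observed strategies. We compare one strategy with all strategies. This requires no extra data, because the diagonal of $g$ reveals the overlook probabilities. Related literature, and the sources of the techniques used here, are discussed in Appendix A.

## 2. Identifying optimal search and reconstructing costs in one environment

### 2.1 Bayesian search agent

The model comprises:

- locations $1,\dots,X$, with $X\ge2$, and a prior $\pi$ with positive entries;
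- reveal probabilities $\alpha_a\in(0,1)$, overlook probabilities $q_a=1-\alpha_a$, and rates $\lambda_a=-\log q_a$;
- search costs $l_a>0$, normalized by $l_1=1$.

A *look* $u=(a,j)$, $j\ge0$, is the $(j+1)$-th inspection of $a$. A *search sequence* $\sigma$ lists all looks, with $(a,j)$ before $(a,j+1)$. Every strategy with finite expected cost is a mixture of search sequences. Write $r_\sigma(u)$ for the position of $u$ in $\sigma$.

Look $(a,j)$ finds the target with probability $\pi_a\alpha_aq_a^j$, whatever the sequence. Hence the conditional search times are
$$T_x(\sigma)=\mathbb E\{\tau\mid x\}=\sum_{j\ge0}\alpha_xq_x^j\,r_\sigma(x,j).$$

Define the *level* of $(a,j)$ to be $\theta_a+j\lambda_a$, where
$$\theta_a=\log\frac{l_a}{\pi_a\alpha_a}.$$
Blackwell's index rule (Matula, 1964) says that the optimal sequences list the looks by nondecreasing level. Let $\sigma_\theta$ be the one that breaks ties in favor of the smaller location. Write $r_\theta$ and $T(\theta)$ for its positions and conditional search times. The mean search time is
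$$\bar\tau(\pi,l)=\langle\pi,T(\theta)\rangle .$$

### 2.2 IRL in one environment

We use the following assumption.

**(A1)** At least one ratio $\lambda_a/\lambda_b$ is irrational.

For a positive vector $p$, put $y_{(a,j)}=p_a\alpha_aq_a^j$ and define the concave function
$$V(p)=\sum_u y_u+\sum_{\{u,v\}}\min(y_u,y_v).$$
The second sum runs over unordered pairs of distinct looks.

**Theorem 1 (IRL in one environment).** *Consider an arbitrary, possibly randomized, strategy with a finite vector $T$ of conditional search times.*

1. *Existence: The strategy is optimal for some cost vector if and only if some positive $p$ satisfies*
$$\langle p,T\rangle\le V(p).\tag{1}$$
2. *Reconstruction: It is optimal for $l$ if and only if $p_a=\pi_a/l_a$ satisfies (1).*
3. *Identifiability: Under (A1), there is at most one such $l$. If (A1) fails, the optimal sequence is locally constant on an open dense set of cost vectors.*

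*Remark.* The dataset of PK contains everything needed for (1), since $\alpha_x=1/g(x,x)$ and $T_x=\sum_a g(a,x)$. When (A1) fails, even the complete search sequence does not identify typical costs.

## 3. IRL from the mean search time

### 3.1 Main result

Suppose now that the agent follows $\sigma_\theta$. The inverse learner knows $\alpha$ and observes only $\bar\tau$. It sees neither the target's location nor any of the agent's actions. For rational parameters we use a stronger form of (A1).

**(A2)** The $q_a$ are rational and multiplicatively independent. Moreover, $\lambda_a/\lambda_b\pm\lambda_a/\lambda_c\notin\mathbb Z$ for all distinct $a,b,c$.

**Theorem 2 (IRL from one number).** *Fix $\alpha$.*

1. *Almost every prior: For Lebesgue-almost every $\pi$, the following holds for all cost vectors $l,l'$. The equality $\bar\tau(\pi,l)=\bar\tau(\pi,l')$ implies that $l$ and $l'$ generate the same search sequence. Under (A1), it implies $l=l'$.*
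2. *Every rational prior: Assume (A2). Let $\pi,\pi'$ be priors with rational entries, and let $l\ne l'$ be real cost vectors. Then $\bar\tau(\pi,l)-\bar\tau(\pi',l')$ is irrational, and in particular nonzero.*
3. *Exceptional priors: Under (A1), the priors for which $l\mapsto\bar\tau(\pi,l)$ is not injective are dense.*

### 3.2 Discussion of Theorem 2

**(i) Averaging loses nothing in the limit.** For almost every prior, the mean search time has the same identified set as the entire infinite search sequence.

**(ii) The role of arithmetic.** Part 1 says nothing about a specified prior, such as the uniform one. By part 3, no open condition on the prior can guarantee identification. Part 2 shows that the dense exceptional set contains no rational point. Since it allows $\pi\ne\pi'$, the learner need not know which rational prior is in force.

**(iii) Assumption (A2).** Multiplicative independence is checked by factorization, and the other conditions by numerical evaluation. Given independence, a violation would yield $\lambda_a(\lambda_c\pm\lambda_b)=k\lambda_b\lambda_c$ for a nonzero integer $k$. The four exponentials conjecture excludes this, but we do not use that conjecture.

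### 3.3 Example illustrating IRL from the mean search time

PK (Sec. 4.3) take a uniform prior and $\alpha=(0.7,0.68,0.6)$, so that $q=(3/10,\,8/25,\,2/5)$. The exponents of the primes $2,3,5$ show that these numbers are multiplicatively independent. The remaining quantities in (A2) are, to three decimals:

| $a$ | $\lambda_a/\lambda_b+\lambda_a/\lambda_c$ | $\lvert\lambda_a/\lambda_b-\lambda_a/\lambda_c\rvert$ |
|---|---|---|
| 1 | 2.371 | 0.257 |
| 2 | 2.190 | 0.297 |
| 3 | 1.565 | 0.043 |

Thus (A2) holds. PK use 27 expected counts from three environments and obtain a region of costs for each environment. By Theorem 2, the exact mean search time in an environment is consistent with only one point of its region.

### 3.4 Outline of proof of Theorem 2

For part 1, we first show that distinct optimal sequences have distinct vectors $T$, with a quantitative gap. We then make the projection argument of Sec. 1.2 precise (Appendix C).

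For part 2, we write $T_a$ as a power series in $q_a$ whose coefficients come from irrational rotations. A theorem on sums of $S$-units separates the contributions of different locations. A rational difference would then force a certain function on the circle to have finitely many jumps. We show that this is possible only when the costs agree (Appendix D).

## 4. Finite sample analysis of inverse search

### 4.1 Full records and average durations

Let $\pi$ and $\alpha$ be known. Fix $B>0$ and let $\mathcal L=\{l:l_1=1,\ \|\log l\|_\infty\le B\}$. The agent performs $K$ independent trials. An estimator $\hat l$ is *$\varepsilon$-accurate* if
$$\mathbb P_l\big(\|\log\hat l-\log l\|_\infty\le\varepsilon\big)\ge3/4\quad\text{for every }l\in\mathcal L .$$
Let $K_{\rm full}(\varepsilon)$ be the least $K$ that admits such an estimator when all actions and target locations are recorded. Define $K_{\rm mean}(\varepsilon)$ likewise when only $(\tau_1+\dots+\tau_K)/K$ is recorded.

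Suppose the sequences of $l$ and $l'$ have a longest common prefix of length $t$. Put $\Delta(l,l')=\mathbb P_l(\tau>t)$, with value $0$ if the sequences coincide. Define
$$\Delta_\varepsilon=\inf\{\Delta(l,l'):\ l,l'\in\mathcal L,\ \|\log l-\log l'\|_\infty>2\varepsilon\}.$$

### 4.2 Main result. Sample complexity

**Theorem 3 (Sample complexity of inverse search).** *Assume (A1). The following hold for all sufficiently small $\varepsilon$, with positive constants depending on $\pi,\alpha,B$.*

1. *Full records: $\Delta_\varepsilon>0$ and*
$$e^{c/\varepsilon}\le\frac1{2\Delta_\varepsilon}\le K_{\rm full}(\varepsilon)\le\Big\lceil\frac2{\Delta_\varepsilon}\Big\rceil .$$
*For almost every $\alpha$, also $K_{\rm full}(\varepsilon)\le\exp\big(C\varepsilon^{-1}\log^2(1/\varepsilon)\big)$.*
2. *Average duration: For every prior, $K_{\rm mean}\ge cK_{\rm full}^2$. For almost every prior,*
$$K_{\rm mean}\le C\,K_{\rm full}^2\,(\log K_{\rm full})^{4X^2+4}.$$
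3. *Rational priors: Under (A2), $K_{\rm mean}(\varepsilon)<\infty$ for every rational prior.*

For almost every $(\alpha,\pi)$, both learners therefore need $\exp(\varepsilon^{-1+o(1)})$ trials. The reason is that nearby costs can prescribe different actions only after a long run of failures.

PK's finite sample theorem for search (Sec. 6.4) addresses a different task. It bounds the error probabilities of a feasibility test and assumes equal reveal probabilities, a case in which (A1) fails.

## 5. Discussion and extensions

Under the conditions of Theorem 2, one environment and one statistic identify all search costs. Accurate estimation is exponentially expensive regardless of what is recorded.

Theorem 2 presumes an exactly optimal agent with a fixed tie-breaking rule. Testing that presumption is the role of the vector $T$ in Theorem 1. Two quantitative questions remain open. Our proof gives no rate for $K_{\rm mean}$ at a specified rational prior, and we do not know the correct logarithmic factor in part 2 of Theorem 3.

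## Appendix A. Context and related works

*(a) Identifiability in IRL.* Optimal behavior usually determines only a set of rewards (Ng and Russell, 2000). Cao, Cohen and Szpruch (2021) and Rolland et al. (2022) obtain identification up to a constant from entropy-regularized policies in several environments. In a different search model, Sato and Shirakawa (2026) derive identified sets that are robust to the information structure. For the present model, the closest result we know is the set-valued estimator of PK.

*(b) Optimal search.* The index rule and the pairwise exchange argument in Appendix B are classical. Matula (1964) connects rational ratios $\lambda_a/\lambda_b$ with ultimately periodic search. Clarkson, Lin and Glazebrook (2023) use the convex geometry of conditional detection times to study the associated search game.

*(c) Projections.* Injectivity of typical projections of low-dimensional sets goes back to Mañé (1981). The Borel–Cantelli argument in Lemma 5 follows the method of Hunt and Kaloshin (1999).

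*(d) Hecke–Mahler series.* The series in Appendix D are of Hecke–Mahler type. Bugeaud and Laurent (2023) prove transcendence of individual values, and Adamczewski and Faverjon (2018) treat several quadratic slopes. Luca, Ouaknine and Worrell (2022, 2024) treat a common slope by making the coefficients sparse through differencing and then applying the Subspace Theorem. We borrow that idea. These results do not cover the several slopes $\lambda_a/\lambda_b$ that occur together in $\bar\tau$, so we prove the case we need directly.

## Appendix B. Proof of Theorem 1

If $(a,j)$ is not tied with another look, counting the looks of lower level gives
$$r_\theta(a,j)=j+1+\sum_{b\ne a}\max\Big\{0,\Big\lceil\frac{\theta_a-\theta_b+j\lambda_a}{\lambda_b}\Big\rceil\Big\}.\tag{2}$$
Ties alter this by at most $X-1$. Thus $r_\theta(a,j)=j\lambda_a\sum_b\lambda_b^{-1}+O(1)$. Consequently, uniformly for $\theta,\theta'$ in a bounded set,
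$$|r_\theta(u)-r_{\theta'}(u)|\le C,\qquad\mathbb P_\theta(\tau>t\mid x)\le Ce^{-ct}.\tag{3}$$

*Existence and reconstruction.* Take $p_a=\pi_a/l_a$, and write $l_u=l_a$ for $u=(a,j)$. Then $u$ has level $-\log y_u$ and finds the target with probability $l_uy_u$. For a pair of looks, let $y_{\rm late}$ be the value of the one that occurs later in $\sigma$. The expected cost $J$ and the vector $T$ satisfy
$$J(\sigma,l)=\sum_ul_u^2y_u+\sum_{\{u,v\}}l_ul_v\,y_{\rm late},\qquad\langle p,T(\sigma)\rangle=\sum_uy_u+\sum_{\{u,v\}}y_{\rm late}.$$
Both are finite at $\sigma_\theta$, by (3). Each is minimal exactly when $y_{\rm late}=\min(y_u,y_v)$ for every pair. A mixture is therefore optimal if and only if it is almost surely sorted by level, and this is equivalent to (1). Since (1) is homogeneous in $p$, parts 1 and 2 follow.

*Identifiability.* Call $a,b$ *incommensurable* if $\lambda_a/\lambda_b$ is irrational. Under (A1), any two locations are either incommensurable or both incommensurable with a third.

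Let $l\ne l'$ and $\delta=\theta'-\theta=\log l'-\log l$. Since $\delta_1=0$, some incommensurable pair satisfies
$$|\delta_a-\delta_b|\ge\tfrac12\|\delta\|_\infty.\tag{4}$$
The numbers $k\lambda_b-j\lambda_a$, for $j,k\ge0$, are dense in $\mathbb R$. One of them lies strictly between $\theta_a-\theta_b$ and $\theta'_a-\theta'_b$. The levels of $(a,j)$ and $(b,k)$ are then strictly and oppositely ordered under $l$ and $l'$. So no strategy is optimal for both.

If (A1) fails, all $\lambda_a$ lie in $\lambda\mathbb Z$ for some $\lambda>0$. Then $\sigma_\theta$ is locally constant outside the locally finite family of hyperplanes $\theta_a-\theta_b\in\lambda\mathbb Z$, $a\neq b$. ∎

## Appendix C. Proof of Theorem 2, parts 1 and 3

**Lemma 4.** *For a fixed prior and $l,l'\in\mathcal L$, we have $\|T(\theta)-T(\theta')\|_\infty\ge c\,\Delta(l,l')$. In particular, since $B$ is arbitrary, $T(\theta)$ determines $\sigma_\theta$.*

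*Proof.* Let $\delta=\theta'-\theta$, and take $p,y$ corresponding to $\theta$. Call $(w,w')$ *reversed* if look $w$ precedes $w'$ in $\sigma_\theta$ and follows it in $\sigma_{\theta'}$. For such a pair, $y_w\ge y_{w'}$. Also, the location of $w$ has strictly larger $\delta$ than that of $w'$, because both sequences use the same tie-breaking rule.

At the first position where the sequences differ, let $\sigma_\theta$ have $u=(a,j)$ and let $\sigma_{\theta'}$ have $v$. Then $(u,v)$ is reversed. Put $A=\{b:\delta_b\ge\delta_a\}$, and write $w\in A$ if the location of $w$ is in $A$. Counting changes of position gives
$$\sum_{b\in A}p_b\big(T_b(\theta')-T_b(\theta)\big)=\sum_{(w,w')\text{ reversed}}\big(y_w\mathbf 1_{w\in A}-y_{w'}\mathbf 1_{w'\in A}\big).$$
The rearrangement is valid because each look $w$ belongs to at most $r_\theta(w)+r_{\theta'}(w)$ reversed pairs.

Every summand is nonnegative, since $w'\in A$ implies $w\in A$. The pair $(u,v)$ contributes $y_u$. Finally, $u$ has the largest value of $y$ outside the common prefix, so summing geometric tails gives $\Delta(l,l')\le y_u\sum_bl_b/\alpha_b$. ∎

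**Lemma 5.** *Fix $\alpha$ and put $\kappa=2X^2+2$. For almost every $\pi$ and every bounded $\Theta\subset\mathbb R^X$, there is $k_0$ with the following property. If $k\ge k_0$, $\theta,\theta'\in\Theta$, and $z=T(\theta)-T(\theta')$ satisfies $\|z\|_\infty\ge2^{-k}$, then*
$$|\langle\pi,z\rangle|\ge\tfrac12k^{-\kappa}\|z\|_\infty.$$

*Proof.* It suffices to treat each cube $\Theta=[-n,n]^X$. The set of differences $z$ does not depend on $\pi$.

The first $t$ looks all have $j<t$. The order of such looks is determined by comparing each $\theta_a-\theta_b$ with at most $t^2$ numbers. There are thus at most $(t^2+1)^{X(X-1)/2}\le(t+1)^{X^2}$ prefixes of length $t$.

By (3), sequences with the same prefix have vectors $T$ within $Ce^{-ct}$ of each other. Taking $t=O(k)$ gives a $4^{-k}$-net $Z_k$ for the set of differences, with $O(k^{2X^2})$ points.

For $\|z\|_\infty=1$ and $\eta<1/2$, the priors with $|\langle\pi,z\rangle|<\eta$ have measure $O(\eta)$. Indeed, if all coordinates of $z$ are within $1/2$ of each other, there are no such priors. Otherwise $\langle\pi,z\rangle$ has slope at least $1/2$ along an edge direction of the simplex.

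Since $\sum_kk^{2X^2-\kappa}<\infty$, the Borel–Cantelli lemma applies. For almost every $\pi$ and all large $k$, every $z'\in Z_k$ satisfies $|\langle\pi,z'\rangle|\ge k^{-\kappa}\|z'\|_\infty$. Approximating $z$ by a net point gives $|\langle\pi,z\rangle|\ge k^{-\kappa}\|z\|_\infty-2\cdot4^{-k}$, which implies the claim. ∎

*Proof of part 1.* By Lemma 5, equal mean search times imply equal vectors $T$. By Lemma 4, the sequences are equal. Under (A1), Theorem 1 gives $l=l'$. ∎

*Proof of part 3.* Fix an incommensurable pair $a,b$ and an open ball of priors. By density, there are $j,k\ge0$ such that
$$\pi\mapsto\pi_a\alpha_aq_a^j-\pi_b\alpha_bq_b^k\tag{5}$$
takes both signs on the ball.

Choose $\theta$ for which $(a,j)$ and $(b,k)$ form the only tie. This is possible by fixing $\theta_a-\theta_b$ and choosing the other coordinates successively outside countable sets. Let $\theta^\pm$ be obtained by adding $\pm\eta$ to $\theta_a$.

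As $\eta\downarrow0$, the limiting sequences differ only by exchanging these two adjacent looks. By (3) and dominated convergence, the linear function $\langle\pi,T(\theta^+)-T(\theta^-)\rangle$ converges to (5). For small $\eta$ it therefore vanishes at some prior in the ball. At that prior, $\theta^+$ and $\theta^-$ represent distinct normalized cost vectors. ∎

## Appendix D. Proof of Theorem 2, part 2

Write $\|t\|$ for the distance from $t$ to $\mathbb Z$, and $\nabla_hf(t)=f(t)-f(t-h)$. We use the following consequence of the Subspace Theorem.

**Theorem (Evertse, 1984).** *Let $S$ be a finite set of primes, and let $[n]$ be the largest positive divisor of $n$ with no prime factor in $S$. For every $k$ and $\gamma\in(0,1)$ there is $c>0$ with the following property. If at most $k$ nonzero integers $n_i$ have greatest common divisor $1$, sum to zero, and have no vanishing proper nonempty subsum, then*
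$$\prod_i[n_i]\ge c\,\max_i|n_i|^{1-\gamma}.\tag{6}$$

Suppose $\bar\tau(\pi,l)-\bar\tau(\pi',l')$ is rational. We prove that $l=l'$.

Let $\theta,\theta'$ correspond to $(\pi,l),(\pi',l')$. For $a\ne b$ put
$$\rho_{ab}=\frac{\lambda_a}{\lambda_b},\qquad\phi_{ab}=\frac{\theta_a-\theta_b}{\lambda_b},\qquad\chi_{ab}(t)=\lceil t\rceil-\lceil t-\rho_{ab}\rceil,$$
and define $\phi'_{ab}$ likewise. Each $\rho_{ab}$ is irrational, so each pair of locations produces at most one tie. By (2), for large $j$,
$$r_\theta(a,j)-r_\theta(a,j-1)=1+\sum_{b\ne a}\chi_{ab}(j\rho_{ab}+\phi_{ab}).$$
Summation by parts gives $T_a(\theta)=\sum_{j\ge0}q_a^j\big(r_\theta(a,j)-r_\theta(a,j-1)\big)$, with $r_\theta(a,-1)=0$.

We can therefore choose a positive integer $N$ such that $m_a=N\pi_a$ and $m'_a=N\pi'_a$ are integers and
$$\sum_a\sum_{j\ge0}d_a(j)q_a^j=\xi\in\mathbb Z,\tag{7}$$
where, for all $j\in\mathbb Z$,
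$$d_a(j)=\sum_{b\ne a}\big(m_a\chi_{ab}(j\rho_{ab}+\phi_{ab})-m'_a\chi_{ab}(j\rho_{ab}+\phi'_{ab})\big).$$
Each $d_a$ is a bounded integer sequence. The proof has five steps.

*Step 1. Differencing makes the coefficients sparse.*

For an integer $Q$, let $h_{ab}\in\{1,\dots,Q\}$ minimize $\|h\rho_{ab}\|$. By irrationality, $h_{ab}\to\infty$ as $Q\to\infty$.

Write $h=h_{ab}$ and $\rho=\rho_{ab}$. For any $\phi$, the difference $\lceil j\rho+\phi\rceil-\lceil(j-h)\rho+\phi\rceil$ equals the integer nearest $h\rho$, unless $\|j\rho+\phi\|\le\|h\rho\|$. Among $Q$ consecutive values of $j$ there are at most three exceptions, since the points $j\rho$ are $\|h\rho\|$-separated modulo $1$.

Put $D_a^Q=\prod_{b\ne a}\nabla_{h_{ab}}$ and $e_a=D_a^Qd_a$. It follows that, for a constant $E$ independent of $Q$, we have $|e_a|\le E$, and $e_a$ has at most $E$ nonzero values among any $Q$ consecutive indices.

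*Step 2. Separating the locations.*

Put $P_a=\prod_{b\ne a}(1-q_a^{h_{ab}})$, and multiply (7) by $\prod_aP_a$. For an integer $W>X$, chosen below, we obtain
$$R+\sum_a\ \sum_{XQ\le j\le WQ}e_a(j)q_a^j\prod_{b\ne a}P_b+R'=0.\tag{8}$$
Here $R$ collects $-\xi\prod_aP_a$ and the terms with $j<XQ$, whose coefficients are bounded integers. The remainder $R'$ collects the terms with $j>WQ$, so $|R'|=O(\max_aq_a^{WQ})$.

Let $\nu_a$ be the denominator of $q_a$. The number $R$ is bounded, and its denominator divides $\prod_a\nu_a^{XQ}$. Its numerator and denominator are thus at most $e^{AQ}$ in absolute value, where $A$ does not depend on $W$.

Expand the middle of (8) into nonzero *monomials*
$$\pm e_a(j)\,q_a^j\prod_{b\ne a}q_b^{k_b}.$$
Each $k_b$ is either zero or between $\min_ch_{bc}$ and $XQ$. By Step 1, the number of monomials is bounded independently of $Q$. All terms of (8), including $R'$, are bounded rationals with common denominator $\prod_a\nu_a^{WQ}$.

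Let $S$ contain the primes up to $E$ and the primes occurring in the $q_a$. Partition the nonzero terms of (8) into minimal vanishing subsums, called *blocks*. Consider a block containing a monomial $M$. Multiply it by a rational $t>0$ to obtain integers with greatest common divisor $1$, and let $H$ be their largest absolute value. Because the block contains $M$, only primes of $S$ occur in $t$.

We have $H\le e^{A'Q}$ for some $A'\ge1$ depending on $W$. Apply (6) with $\gamma=1/(2A')$, so that $H^\gamma\le e^{Q/2}$. For large $Q$ there are three cases.

- The block contains $R'$. Then $e^{AQ}|tR'|\ge c|tM|e^{-Q/2}$, so $|M|\le e^{(A+1)Q}|R'|$.
- The block contains $R$ but not $R'$. Then $H\le e^{(A+1)Q}$, so $|M|\ge|R|/H\ge e^{-(2A+1)Q}$.
- The block contains neither. Then $cH^{1-\gamma}\le1$, so $H$ is bounded independently of $Q$.

Choose an integer $L>X$ with $L\min_a\lambda_a>2A+1$. Then choose $W$ with $W\min_a\lambda_a>10L\max_a\lambda_a+A+1$. For large $Q$, a monomial $M=e_a(j)q_a^j$ with $LQ\le j\le10LQ$ must fall in the third case.

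The ratios within its block then belong to a fixed finite set. By multiplicative independence, the exponent vectors within the block differ by $O(1)$. This excludes monomials from other locations, whose exponent of $q_a$ is at most $XQ$. It also excludes monomials from $a$ with some $k_b\ne0$, since $h_{bc}\to\infty$.

Thus, for every $a$ and **every** large $Q$, the support of $e_a$ in $[LQ,10LQ]$ is covered by disjoint finite sets $I$ satisfying
$$\sum_{i\in I}e_a(i)q_a^i=0.\tag{9}$$

*Step 3. Combining all scales.*

Fix $a$ and drop it from the notation. Write $q=\mu/\nu$ in lowest terms, and put
$$z(j)=\nu^{-1}\sum_{k\ge0}d(j+k)q^k.$$
Then $\nu z(j)-\mu z(j+1)=d(j)$ is an integer, and $D^Qz(j)=\nu^{-1}\sum_{i\ge j}e(i)q^{i-j}$. A set $I$ from (9) contributes
$$\nu^{-1}\sum_{i\in I,\,i\ge j}e(i)q^{i-j}=-\sum_{i\in I,\,i<j}e(i)\nu^{j-i-1}\mu^{i-j}$$
to this last sum. The contribution lies in $\mathbb Z[1/\nu]\cap\mathbb Z[1/\mu]=\mathbb Z$. For $j\ge LQ$, the remaining nonzero terms have $i>10LQ$. Hence, for some $Q_0$,
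$$\|D^Qz(j)\|\le q^Q\qquad(Q\ge Q_0,\ LQ\le j\le8LQ).\tag{10}$$
Enlarge $Q_0$ so that $(10LQ)^Xq^Q<1/(2\nu)$ for all $Q\ge Q_0$. Put $\zeta=D^{Q_0}z$. We claim that
$$\zeta(j)\in\mathbb Z\qquad(j\ge LQ_0).\tag{11}$$

First suppose that $\|\zeta\|<1/(2\nu)$ throughout $[j,j']$. Since $\nu\zeta(i)-\mu\zeta(i+1)\in\mathbb Z$, the signed distances $\tilde\zeta$ to the nearest integers satisfy $\nu\tilde\zeta(i)=\mu\tilde\zeta(i+1)$ there. Therefore
$$\|\zeta(j)\|\le q^{j'-j}.\tag{12}$$

We now show that $\|\zeta\|<1/(2\nu)$ on $[LQ_0,4LQ]$ for $Q=Q_0,2Q_0,4Q_0,\dots$. The first case follows from (10).

Assume the statement for $Q$. By (12), $\|\zeta\|\le q^Q$ on $[2LQ,3LQ]$. By (10) and $D^Q\zeta=D^{Q_0}D^Qz$, we have $\|D^Q\zeta\|\le2^{X-1}q^Q$ on $(3LQ,8LQ]$. The truncated sequence $\zeta^+(j)=\zeta(j)\mathbf 1_{j>3LQ}$ therefore satisfies $\|D^Q\zeta^+(j)\|\le2^Xq^Q$ for all $j\le8LQ$.

On this range, each factor $\nabla_h$ is inverted by summing at most $5LQ$ terms. So $\|\zeta\|\le(10LQ)^Xq^Q<1/(2\nu)$ on $(3LQ,8LQ]$, which completes the induction. Letting $j'\to\infty$ in (12) proves (11).

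*Step 4. Counting jumps on the circle.*

Keep $a$ fixed. Call $b\ne a$ *matched* if there is an integer $n$ with
$$m=m'q^n,\qquad\phi_b-\phi'_b-n\rho_b\in\mathbb Z.\tag{13}$$
We show that every $b$ is matched.

On $\mathbb T=\mathbb R/\mathbb Z$, define the functions of bounded variation
$$F_b(t)=\sum_{k\ge0}q^k\chi_b(t+k\rho_b),\qquad f_b(t)=\frac{mF_b(t+\phi_b)-m'F_b(t+\phi'_b)}{\nu}.$$
Let $\psi_b=\big(\prod_{c\ne a}\nabla_{h_c\rho_b}\big)f_b$, where the $h_c$ are those chosen at scale $Q_0$. Then $\zeta(j)=\sum_b\psi_b(j\rho_b)$.

If $b$ is matched, the two series in $f_b$ cancel except for finitely many terms. So $\psi_b$ takes finitely many values, all rational. Suppose the set $U$ of unmatched indices is nonempty. By (11), for all large $j$, the sum $\sum_{b\in U}\psi_b(j\rho_b)$ lies in a fixed discrete subgroup $\Gamma\subset\mathbb R$.

Let $G\subset\mathbb T^U$ be the closed subgroup generated by $(\rho_b)_{b\in U}$. Every tail of the orbit is dense in $G$. Each coordinate maps Haar measure on $G$ to Lebesgue measure, and each $\psi_b$ has countably many discontinuities. Hence
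$$\sum_{b\in U}\psi_b(t_b)\in\Gamma\quad\text{for almost every }t\in G.\tag{14}$$

The groups $\mathbb Z\rho_b+\mathbb Z$ are distinct, because equality of two would give $\rho_b\pm\rho_c\in\mathbb Z$, contrary to (A2). Choose $b\in U$ whose group is maximal under inclusion among those indexed by $U$. For each other $c\in U$, we then have $\rho_b\notin\mathbb Z\rho_c+\mathbb Z$.

It follows that $t_b$ is not identically zero on $\{t\in G:t_c=0\}$. Otherwise the character $t_b$ would factor through $t_c$ and be an integer multiple of it. Torsion points are dense in every closed subgroup of a torus. So $G$ contains a point with $c$-coordinate zero and $b$-coordinate $s_c\in(\mathbb Q/\mathbb Z)\setminus\{0\}$.

Differencing (14) along these points removes every summand except the one indexed by $b$. Thus
$$\Psi=\Big(\prod_{c\in U\setminus\{b\}}\nabla_{s_c}\Big)\psi_b$$
takes values in $\Gamma$ almost everywhere. Its jumps $\Psi(t+)-\Psi(t-)$ lie in $\Gamma$. Since $\Psi$ has bounded variation, only finitely many jumps are nonzero.

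We now compute these jumps. The function $F_b$ jumps by $(1-q)q^k$ at $-k\rho_b$ for $k\ge0$, by $-1$ at $\rho_b$, and nowhere else. Let $\mathbf e$ be the standard isomorphism from $\mathbb T$ to the complex unit circle, and define
$$\mathcal Jf(t)=\sum_{s\in\mathbb Q/\mathbb Z}\mathbf e(s)\big(f((t+s)+)-f((t+s)-)\big).$$
For our functions this sum is finite, since a coset of $\mathbb Q/\mathbb Z$ meets each orbit of $\rho_b$ at most once.

Put $t_k=-\phi_b-k\rho_b$. For large $k$,
$$\mathcal Jf_b(t_k)=\nu^{-1}(1-q)q^k\omega.$$
Here $\omega=m-m'q^n\mathbf e(s)$ if $\phi_b-\phi'_b=n\rho_b+s$ for some $n\in\mathbb Z$ and $s\in\mathbb Q$, and $\omega=m$ otherwise. Since $b$ is unmatched, $\omega\ne0$. Therefore
$$\mathcal J\Psi(t_k)=\nu^{-1}(1-q)q^k\omega\prod_{c\ne a}(1-q^{h_c})\prod_{c\in U\setminus\{b\}}\big(1-\mathbf e(s_c)\big)\ne0.$$
The cosets $t_k+\mathbb Q/\mathbb Z$ are distinct, so $\Psi$ has infinitely many nonzero jumps. This contradiction shows that $U$ is empty.

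*Step 5. Recovering the costs.*

We now have (13) for all $a\ne b$. Its first equation shows that $n=n_a$ depends only on $a$, and that $\pi_a=\pi'_aq_a^{n_a}$. Hence
$$\eta_a:=\log(l_a/l'_a)=\theta_a-\theta'_a-n_a\lambda_a.$$
The second condition in (13) gives $\eta_a-\eta_b\in\lambda_b\mathbb Z$. Exchanging $a$ and $b$ gives $\eta_a-\eta_b\in\lambda_a\mathbb Z$. These two groups intersect only in $0$. Since $\eta_1=0$, we conclude that $l=l'$. ∎

## Appendix E. Proof of Theorem 3

Call $l,l'\in\mathcal L$ *separated* if $\|\log l-\log l'\|_\infty>2\varepsilon$. We use two standard facts.

- If an $\varepsilon$-accurate estimator exists, the data laws of every separated pair have total variation distance at least $1/2$.
- If a subset of $\mathcal L$ contains no separated pair, the coordinatewise midrange of its log-costs is within $\varepsilon$ of each of them.

*Step 1. Bounds on $\Delta_\varepsilon$.*

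By density, there is a finite $N_\varepsilon$ with the following property. For each incommensurable pair $a,b$, the numbers $k\lambda_b-j\lambda_a$, with $k\ge0$ and $0\le j\le N_\varepsilon$, meet every open interval of length $\varepsilon$ in the range of $\theta_a-\theta_b$.

By (4), any separated pair orders some such looks $(a,j)$ and $(b,k)$ oppositely. Neither look belongs to the common prefix. Hence $\Delta_\varepsilon\ge\min_a\pi_a\alpha_aq_a^{N_\varepsilon}>0$.

For almost every $\alpha$, Borel–Cantelli gives $\|h\lambda_a/\lambda_b\|\ge c/(h\log^2(2h))$ for all $h\ge1$ and $a\ne b$. Consecutive continued fraction denominators of $\lambda_a/\lambda_b$ then satisfy $h'\le Ch\log^2(2h)$. For such a denominator $h$, any $h$ consecutive multiples of $\lambda_a/\lambda_b$ leave gaps of at most $2/h$ modulo $1$.

Take the first denominator $h>2\lambda_b/\varepsilon$, and start $j$ at a constant large enough to ensure $k\ge0$. This gives $N_\varepsilon\le C\varepsilon^{-1}\log^2(1/\varepsilon)$.

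For the upper bound on $\Delta_\varepsilon$, increase $\log l_2$ through $0,3\varepsilon,6\varepsilon,\dots$ within $[0,B]$, keeping the other costs fixed. Each position $r_\theta(2,j)$ is nondecreasing, and by (3) it changes at most $C$ times. The positions with $j<t$ determine the first $t$ looks, so this prefix changes at most $Ct$ times.

With $t=\lfloor c'/\varepsilon\rfloor$ and $c'$ small, two consecutive cost vectors share the prefix. By (3), $\Delta_\varepsilon\le Ce^{-c/\varepsilon}$.

*Step 2. Full records.*

Couple trials under $l$ and $l'$ so that the same look finds the target. The records agree unless this look lies outside the common prefix. Their total variation distance over $K$ trials is therefore at most $K\Delta(l,l')$. This proves $K_{\rm full}\ge1/(2\Delta_\varepsilon)$.

Conversely, let $t$ be the least integer with $\mathbb P_l(\tau>t)<\Delta_\varepsilon$. Then $\mathbb P_l(\tau\ge t)\ge\Delta_\varepsilon$. Among $\lceil2/\Delta_\varepsilon\rceil$ trials, some trial displays the first $t$ looks with probability at least $1-e^{-2}$.

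On that event, any two cost vectors consistent with the records have $\Delta<\Delta_\varepsilon$, so they are not separated. Together with Step 1, this proves part 1.

*Step 3. Upper bounds for the average duration.*

Let $\gamma_\varepsilon$ be the infimum of $|\bar\tau(\pi,l)-\bar\tau(\pi,l')|$ over separated pairs. Consider the cost vectors whose mean search time is strictly within $\gamma_\varepsilon/2$ of the observed average. This set contains no separated pair. By (3) and Chebyshev's inequality, it contains the true cost with probability at least $3/4$ once $K\ge C/\gamma_\varepsilon^2$.

For almost every prior, Lemmas 4 and 5, with $k=\log_2(1/\Delta_\varepsilon)+O(1)$, give
$$\gamma_\varepsilon\ge c\,\Delta_\varepsilon\big(\log(1/\Delta_\varepsilon)\big)^{-\kappa}.$$
This proves the upper bound in part 2.

For part 3, suppose $\gamma_\varepsilon=0$. By compactness, there are separated pairs $l^{(n)}\to l$ and $l'^{(n)}\to l'$ whose mean search times differ by $o(1)$. Necessarily $l\ne l'$.

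Under (A2), only finitely many looks are tied at $l$. The position of every other look converges to its position under $l$. By (3), we may pass to a subsequence on which the positions of the tied looks are constant. Dominated convergence then shows that $\bar\tau(\pi,l^{(n)})$ tends to $\bar\tau(\pi,l)$ plus a rational number.

The same holds for $l'$. So $\bar\tau(\pi,l)-\bar\tau(\pi,l')$ is rational, contradicting part 2 of Theorem 2.

*Step 4. Lower bound for the average duration.*

Take a separated pair with $\Delta=\Delta(l,l')\le2\Delta_\varepsilon$. For small $\varepsilon$, its sequences share their first two looks. Use the coupling of Step 2. Call a trial *short* if $\tau\le2$, and *long* if it goes beyond the common prefix. Let $N_0$ and $N_1$ count the short and long trials. A trial is short with probability $p_0\ge c$.

Condition on which trials are short and on the outcomes of all the others. Each total duration is then a constant plus the number of short trials with $\tau=2$. This number is binomial, with $N_0$ trials and a success probability bounded away from $0$ and $1$. By (3), the two constants differ by at most $CN_1$.

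By unimodality, the total variation distance between a binomial law and its unit shift equals its largest atom. Here that atom is at most $C(N_0+1)^{-1/2}$. The distance between the laws of the two total durations is therefore at most
$$C\,\mathbb E\big\{N_1(N_0+1)^{-1/2}\big\}=CK\Delta\,\mathbb E\big\{(N'+1)^{-1/2}\big\}\le C'\sqrt K\,\Delta .$$
Here $N'\sim\operatorname{Bin}(K-1,p_0)$, and we used $\mathbb E\{1/(N'+1)\}\le1/(Kp_0)$ with Jensen's inequality.

This distance must be at least $1/2$. Hence $K_{\rm mean}\ge c/\Delta_\varepsilon^2\ge c'K_{\rm full}^2$. ∎
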